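\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Distributed Compression of Classical-Quantum Sources\\
Beyond the Generic Case\\
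or: No Discount on the Price of Ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khanian and Winter determined the rate region for distributed compression of a
classical-quantum source when the source is generic and the error tends to zero.
With free entanglement between the quantum encoder and the decoder, we remove both
restrictions. For every finite-dimensional source we give a single-letter rate
region, with auxiliary systems of unbounded dimension, and prove that the fidelity
decays exponentially at every rate pair outside it.

Without entanglement, we obtain the region and the exponential strong converse for
a class that contains all generic and all commuting sources. We also show that, in
either model, the Khanian-Winter formula holds if and only if the source satisfies
an explicit linear condition. Finally, we answer their question whether entanglement
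is needed for optimal compression when the decoder is given the classical part. It
is not needed if that part is binary, but it is needed in general. For an explicit
family of sources we find the exact trade-off between qubits and initial
entanglement at vanishing error, and the saving approaches a factor of two.
\end{abstract}

\section{Source model and earlier results}
\label{sec:model}

Two correlated classical sources can be compressed separately at a total rate equal
to their joint entropy \cite{SW}. The analogous question for one classical and one
quantum source goes back to \cite{thesis}. Devetak and Winter \cite{DW} found one
corner of the rate region, and Khanian and Winter \cite{KW} found the whole region
for generic sources. At the second corner the rate sum exceeds the joint entropy, by
an amount they called the price of ignorance. Their converse requires the fidelity
to tend to one, and for non-generic sources their inner and outer bounds differ.
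This paper addresses both points.

\medskip\noindent
\textbf{Notation.}
All systems are finite dimensional and logarithms are binary. We write $S$ for the
von Neumann entropy, $I$ for the (conditional) mutual information, $h$ for the binary
entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For a vector $\ket\phi$,
normalized or not, $\phi=\proj\phi$, and superscripts indicate marginals. The
standard results we use are stated in Appendix~\ref{app:facts}.

\medskip\noindent
\textbf{The source.}
A source is a state
\[
 \omega^{XBR}=\sum_x p(x)\proj{x}^X\otimes\psi_x^{BR},
\]
with $\psi_x$ pure. Alice observes $X$, Bob holds $B$, and $R$ is a reference. Let
$\rho_x=\psi_x^B$, with support projector $P_x$. Without loss of generality
$p(x)>0$ for all $x$, and the supports span $B$. We use the purification
\[
 \ket{\Omega}^{AB}=\sum_x\sqrt{p(x)}\ket{x}^X\ket{x}^{X'}\ket{\psi_x}^{BR},
 \qquad A:=XX'R .
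\]
For a word $\x=x_1\ldots x_n$, both $p(\x)$ and $\ket{\psi_\x}$ denote products.

\medskip\noindent
\textbf{Codes.}
The model is that of \cite{KW}. Bob and the decoder, Debbie, start with a maximally
entangled state $\Phi_K^{B_0D_0}$ of Schmidt rank $K$. A code of block length $n$
consists of channels $X^n\to C_X$ for Alice, $B^nB_0\to C_BB_0'$ for Bob, and
$C_XC_BD_0\to\hat X^n\hat B^nD_0'$ for Debbie. Both messages may be quantum. The
fidelity $\overline F$ of the code is the average over $p(\x)$ of the fidelity of the
output with $\proj\x\otimes\psi_\x^{\hat B^nR^n}\otimes\Phi_L^{B_0'D_0'}$.
The code \emph{obeys} the rates $(R_X,R_B,E)$ if
\[
 |C_X|\le2^{nR_X},\qquad |C_B|\le2^{nR_B},\qquad K/L\le2^{nE}.
\]
Rates are \emph{achievable} if, after an arbitrarily small increase, they are obeyed
by codes with $\overline F\to1$. In the \emph{entanglement-assisted model} $K$ and
$L$ are unrestricted, and in the \emph{unassisted model} $K=L=1$. The rate region
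of either model is its set of achievable pairs $(R_X,R_B)$. The \emph{exponential
strong converse} holds if for every point outside the region there is a $\gamma>0$
such that, for all large $n$, every code obeying that point has
$\overline F\le2^{-\gamma n}$. Throughout the paper,
\[
 r:=\min\{R_X,S(X)\}.
\]

\medskip\noindent
\textbf{Earlier results.}
The main theorem of \cite{KW} (Theorem 14 there) concerns \emph{generic} sources,
those for which some $\rho_x$ has full rank. It identifies the region in both
models as
\begin{equation}\label{eq:KW}
 R_X\ge S(X|B),\qquad 2R_B\ge S(B)+S(B|X),\qquad R_X+2R_B\ge S(B)+S(XB).
\end{equation}
For a general source, let $I_\delta$ be the supremum of $I(X:W)$ over channels
$B\to W$ with $I(R:W|X)\le\delta$, and let
$\widetilde I_0=\lim_{\delta\searrow0}I_\delta$. The outer bound of \cite{KW}
subtracts $\widetilde I_0$ from the last two right hand sides of \eqref{eq:KW}.
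The inner bound involves $I_0$ and has a different shape. That paper asks whether
$I_0=\widetilde I_0$, whether Bob's optimal rate requires entanglement, and what the
full region is.

For Bob's task alone, Wakakuwa, Nakata and Hsieh \cite{WNH} gave one-shot bounds,
and Khanian and Winter \cite{KW-RD} expressed the assisted rate under per-copy
fidelity as a limit of vanishing distortion. When all $\rho_x$ are pure, Bob only
helps Debbie to find $X$; helper problems are studied in \cite{HW,DHW}. Strong
converses are known for redistribution of a pure state \cite{BCT,LWD}, whose
fidelity criterion is stricter than ours. Kuroiwa has recently proved them for blind
compression without side information \cite{K1}, and for redistribution of ensembles
when the sender knows the label \cite{K2}. In our problem the label is
available to the decoder and hidden from the quantum encoder. We know of no earlier
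strong converse for the region \eqref{eq:KW}, even for generic sources.

\medskip\noindent
\textbf{Method.}
Classically, a strong converse often follows by conditioning on correct decoding,
because the conditioned source is close to the true one in relative entropy per
letter \cite{TW}. Here, projecting on correct decoding disturbs the coherences of
$A^n$, and all that survives is an overlap with the true state. The following lemma
restores the single-letter marginal while preserving operator inequalities. It is
proved in Appendix~\ref{app:sampling}.

\begin{lemma}[Restoring the source]\label{lem:sampling}
For infinitely many $n$, let $\ket{\xi}$ and $\ket{\chi}$ be vectors on $A^nZ$,
where the vectors and the system $Z$ depend on $n$. Suppose that
\[
 \xi^{A^n}=(\Omega^A)^{\otimes n},\qquad \langle\chi|\chi\rangle\le1,\qquad
 |\langle\xi|\chi\rangle|\ge2^{-o(n)}.
\]
Then there are sets $\cI\subseteq\{1,\dots,n\}$ of size $n-o(n)$ and states
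$\zeta^{A_\cI Z}$ such that
\[
 \zeta^{A_\cI Z}\le2^{o(n)}\chi^{A_\cI Z}
 \qquad\text{and}\qquad
 \frac1{|\cI|}\sum_{i\in\cI}\zeta^{A_i}\longrightarrow\Omega^A .
\]
\end{lemma}

The proof conditions on a few coordinates, as in parallel repetition \cite{Raz},
and uses random sampling, as in quantum cryptography \cite{BF}. Operators acting on
few sites are also the tool behind the recent strong converses for channel coding
of Beigi and Tomamichel \cite{BT}.

In Sec.~\ref{sec:ea} we determine the assisted region of every source, with the
exponential strong converse (Theorem~\ref{thm:main}). Sec.~\ref{sec:un} turns to
the unassisted model. There we extend \eqref{eq:KW} to a larger class of sources
(Theorem~\ref{thm:split}), find its exact range of validity
(Corollary~\ref{cor:iff}), and decide whether entanglement is needed
(Theorems~\ref{thm:binary} and~\ref{thm:example}). Sec.~\ref{sec:discussion}
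lists what remains open.

\section{The entanglement-assisted rate region}
\label{sec:ea}

\subsection{Admissible isometries}

Bob will split $B$ into a part $C$ for Debbie and a part $W$ that he keeps. The
splittings we allow are those in the definition of $I_0$.

\begin{definition}\label{def:region}
An isometry $V:B\to CW$, and likewise its channel $\cT:B\to W$, is
\emph{admissible} if $I(R:W|X)_\sigma=0$ for $\ket\sigma^{ACW}=V\ket\Omega$.
Let $\cR$ be the closure of the set of pairs that satisfy
\begin{equation}\label{eq:region}
\begin{split}
 R_X&\ge S(X|C)_\sigma,\\
 2R_B&\ge S(B)+S(B|X)-I(X:W)_\sigma,\\
 R_X+2R_B&\ge S(B)+S(XB)-I(X:W)_\sigma
\end{split}
\end{equation}
for some admissible $V$, with $C$ and $W$ of any finite dimension.
\end{definition}

An equivalent form of \eqref{eq:region} is
\begin{equation}\label{eq:short}
 r\ge S(X|C)_\sigma,\qquad r+2R_B\ge S(B)+S(B|X)+S(X|W)_\sigma .
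\end{equation}

Admissibility is a linear condition. Let $\cN$ be the real span of the traceless
Hermitian operators $M$ on $B$ that satisfy $M=P_xMP_x$ for some $x$.

\begin{lemma}\label{lem:linear}
A channel $\cT:B\to W$ is admissible if and only if it vanishes on $\cN$. For each
$M\in\cN$ there is a constant $c_M$, independent of $\cT$ and $W$, such that
$\|\cT(M)\|_1\le c_M\sqrt{I(R:W|X)}$.
\end{lemma}

\begin{proof}
As $H$ ranges over the Hermitian operators on $R$, the operator
$M=\Tr_R(H\psi_x)$ ranges over all Hermitian operators with $M=P_xMP_x$.
With $\sigma_x^{WR}=(\cT\otimes\mathrm{id})\psi_x$,
\[
 \cT(M)-(\Tr M)\,\cT(\rho_x)
 =\Tr_R\bigl[H(\sigma_x^{WR}-\sigma_x^W\otimes\psi_x^R)\bigr].
\]
The left side is $\cT$ applied to $M-(\Tr M)\rho_x\in\cN$. The right side vanishes
for all $H$ exactly when $\sigma_x^{WR}$ is a product state. This proves the first
claim. The second follows from the same identity by linearity, Pinsker's inequality
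and $I(R:W)_{\sigma_x}\le I(R:W|X)/p(x)$.
\end{proof}

Next we show that approximate admissibility can be made exact, uniformly in the
dimensions. This is close in spirit to Kavruk's theorem that the lifting property of
finite-dimensional operator systems passes to quotients by null subspaces
\cite[Theorem~6.8]{Kavruk}. We give a direct construction.

\begin{lemma}\label{lem:round}
There is a function $f$, depending only on the source, with $f(\eta)\to0$ as
$\eta\to0$, for which the following holds. If a state $\zeta^{ACW}$ satisfies
$\|\zeta^A-\Omega^A\|_1\le\eta$ and $I(R:W|X)_\zeta\le\eta$, then there is an
admissible $V:B\to C'W$ such that each of
\[
 \|\sigma^{AW}-\zeta^{AW}\|_1,\qquad
 |S(X|W)_\sigma-S(X|W)_\zeta|,\qquad
 S(X|C')_\sigma-S(X|C)_\zeta
\]
is at most $f(\eta)$. In particular, $\widetilde I_0=I_0$.
\end{lemma}

\begin{proof}
In this proof, ``small'' means bounded by a function of $\eta$ and the source that
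vanishes as $\eta\to0$. Enlarging $C$ by a further tensor factor cannot increase
$S(X|C)$, so we may take $\zeta$ pure and $|C|\ge|B|$. By Uhlmann's theorem there is
an isometry $V_0:B\to CW$ with $V_0\ket\Omega$ at small distance from $\ket\zeta$.
By Fact~1, $I(R:W|X)$ is small for $V_0\ket\Omega$ as well. Let $\cT_0:B\to W$ be
the channel of $V_0$.

Fix a Hilbert-Schmidt orthonormal basis $(M_j)$ of $\cN$, and split
$\cT_0(M_j)=Z_j^+-Z_j^-$ into positive and negative parts. By Lemma~\ref{lem:linear},
$z:=\sum_j\Tr(Z_j^++Z_j^-)$ is small. If $z=0$, take $V=V_0$. Otherwise define
\[
 \cT_1(\alpha)=\frac1z\sum_j
 \Bigl(\Tr[(\1-M_j)\alpha]\,Z_j^++\Tr[(\1+M_j)\alpha]\,Z_j^-\Bigr).
\]
This map is completely positive because $\|M_j\|_\infty\le1$. It preserves the trace
because $\Tr Z_j^+=\Tr Z_j^-$. Since the $M_k$ are traceless and orthonormal,
$z\cT_1(M_k)=-\cT_0(M_k)$. Hence $(\cT_0+z\cT_1)/(1+z)$ is admissible.

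Let $V_1:B\to C_1W$ dilate $\cT_1$ and put $C'=C\oplus C_1$. Then
$V=(V_0\oplus\sqrt z\,V_1)/\sqrt{1+z}$ dilates this admissible channel, and
$\bra\Omega V_0^\dagger V\ket\Omega=(1+z)^{-1/2}$. So $V\ket\Omega$ is at small
distance from $\ket\zeta$, and Fact~1 gives the entropy estimates. Applied to the
channels defining $I_\delta$, they give $I_\delta\le I_0+f(\delta)$.
\end{proof}

\subsection{Strong converse bound}

We first fix notation for an arbitrary code obeying $(R_X,R_B)$, with all its
channels dilated to isometries. Let $C=C_BD_0$, and let $W$ consist of $B_0'$ and
Bob's environment. After Bob's encoding, the purified source is
\[
 \ket\xi^{A^nCW}=\sum_\x\sqrt{p(\x)}\,\ket{\x\x}^{X^nX'^n}\ket{\xi_\x}^{R^nCW}.
\]
Bob does not act on $A^nD_0$, so this marginal is
$(\Omega^A)^{\otimes n}\otimes\xi^{D_0}$. The general inequality
$\mu^{YZ}\le|Y|\,\1^Y\otimes\mu^Z$ for $\mu\ge0$ therefore gives
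\begin{equation}\label{eq:bob}
 \xi^{A^nC}\le2^{2nR_B}(\Omega^A)^{\otimes n}\otimes\tau^C,
 \qquad \tau^C:=\frac{\1}{|C_B|}\otimes\xi^{D_0}.
\end{equation}

Fix $\eta>0$. Let $\cG$ be the set of words with
$|\frac1n\log p(\x)+S(X)|\le\eta$. For $\x\in\cG$, obtain $\ket{\phi_\x}$ from
$\ket{\psi_\x}$ by deleting the Schmidt terms of weight greater than
$2^{-n(S(B|X)-\eta)}$. For other words put $\ket{\phi_\x}=0$. Let $\Pi$ project onto
the eigenspaces of $(\Omega^A)^{\otimes n}$ with eigenvalue at most
$2^{-n(S(B)-\eta)}$. By Hoeffding's inequality there is a $c>0$, depending only on
$\eta$ and the source, such that for large $n$
\begin{equation}\label{eq:typical}
 \sum_\x p(\x)\bigl\|\ket{\psi_\x}-\ket{\phi_\x}\bigr\|^2\le2^{-2cn},
 \qquad \bigl\|(\1-\Pi)\ket\xi\bigr\|\le2^{-cn}.
\end{equation}

On input $\x$, Alice prepares a pure state $\ket{\alpha_\x}$ of $C_X$ and her
environment. With Debbie's isometry $U$, define the contractions
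\[
 \Gamma_\x=\bra{\x}^{\hat X^n}U\ket{\alpha_\x}\;:\;C\longrightarrow\hat B^nG,
\]
where $G$ consists of $D_0'$ and the environments of Alice and Debbie. The operators
$U^\dagger\proj\x U$ form a POVM on $C_XC$. As $\alpha_\x^{C_X}\le\1$, we have
$\Gamma_\x^\dagger\Gamma_\x\le\Tr_{C_X}U^\dagger\proj\x U$, and these upper bounds sum
to $|C_X|\1$. Consequently
\begin{equation}\label{eq:alice}
 \sum_{\x\in\cG}\Gamma_\x^\dagger\Gamma_\x
 \le\min\{|C_X|,|\cG|\}\,\1\le2^{n(r+\eta)}\1 .
\end{equation}

\begin{theorem}\label{thm:converse}
For any source and any $(R_X,R_B)\notin\cR$ there is a $\gamma>0$ such that, for all
large $n$, every entanglement-assisted code obeying $(R_X,R_B)$ has
$\overline F\le2^{-\gamma n}$.
\end{theorem}

\begin{proof}
Suppose no such $\gamma$ exists. Then for infinitely many $n$ there are codes obeying
$(R_X,R_B)$ with $\overline F\ge2^{-o(n)}$. We show that $(R_X,R_B)\in\cR$.
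Abbreviate $b=r+2R_B-S(B)-S(B|X)$.

\emph{Step 1: conditioning on success.}
Define the contraction
\[
 \Lambda=\sum_{\x\in\cG}\proj{\x\x}\otimes\bra{\phi_\x}^{\hat B^nR^n}\Gamma_\x
 \;:\;A^nC\longrightarrow X^nX'^nG,
\]
and two vectors of norm at most one,
\begin{align*}
 \ket\nu&=\Lambda\Pi\ket\xi=:\sum_{\x\in\cG}\ket{\x\x}\ket{\nu_\x}^{GW},\\
 \ket\chi&=\Lambda^\dagger\ket\nu
 =\sum_{\x\in\cG}\ket{\x\x}\otimes\Gamma_\x^\dagger\ket{\phi_\x}\ket{\nu_\x}.
\end{align*}
Ignoring the output entanglement can only raise the fidelity, so by Cauchy-Schwarz
$\overline F^2\le\sum_\x p(\x)\|\bra{\psi_\x}\Gamma_\x\ket{\xi_\x}\|^2$. With
\eqref{eq:typical} this gives $\|\Lambda\ket\xi\|\ge\overline F-2^{-cn}$, and then
\begin{equation}\label{eq:overlap}
 |\langle\xi|\chi\rangle|=|\bra\xi\Lambda^\dagger\Lambda\Pi\ket\xi|
 \ge\|\Lambda\ket\xi\|^2-2^{-cn}\ge2^{-o(n)}.
\end{equation}

\emph{Step 2: three one-shot bounds.}
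We claim that
\begin{align}
 \chi^{X^nR^nW}&\le2^{-n(S(B|X)-\eta)}\,\1^{R^n}\otimes\nu^{X^nW},\label{eq:a}\\
 H_{\max}(X^n|W)_\chi&\le n(b+3\eta),\label{eq:b}\\
 H_{\max}(X^n|C)_\chi&\le n(r+\eta),\label{eq:c}
\end{align}
with $H_{\max}$ as in Fact~2. The contraction $\Gamma_\x^\dagger$ acts only on systems
that are traced out in \eqref{eq:a}, so
\[
 \chi^{X^nR^nW}\le\sum_{\x\in\cG}\proj\x\otimes\phi_\x^{R^n}\otimes\nu_\x^W .
\]
This implies \eqref{eq:a}, and also $\chi^{X^nW}\le\nu^{X^nW}$.

It is thus enough to prove \eqref{eq:b} for $\nu$. By \eqref{eq:bob},
$\Pi\xi^{A^nC}\Pi\le a\,\1\otimes\tau$ with $a=2^{n(2R_B-S(B)+\eta)}$.
Conjugating by $\Lambda$,
\[
 \nu^{X^nX'^nG}\le a\sum_{\x\in\cG}\proj{\x\x}\otimes\tau_\x^G
 \le\1^{X^n}\otimes a\sum_{\x\in\cG}\proj\x^{X'^n}\otimes\tau_\x^G,
\]
where
$\tau_\x^G=\bra{\phi_\x}(\1^{R^n}\otimes\Gamma_\x\tau\Gamma_\x^\dagger)\ket{\phi_\x}$.
Its trace is
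\[
 \Tr\bigl[\phi_\x^{\hat B^n}\,\Gamma_\x\tau\Gamma_\x^\dagger\bigr]
 \le2^{-n(S(B|X)-\eta)}\Tr\tau\Gamma_\x^\dagger\Gamma_\x .
\]
By \eqref{eq:alice}, $a\sum_\x\Tr\tau_\x^G\le2^{n(b+3\eta)}$. The duality in Fact~2
now gives \eqref{eq:b}.

For \eqref{eq:c}, the block of $\chi^{X^nC}$ labelled $\x$ is
$\Gamma_\x^\dagger\mu_\x\Gamma_\x$, where
$\mu_\x=\phi_\x^{\hat B^n}\otimes\nu_\x^G$ and $\sum_\x\Tr\mu_\x\le1$. For any state
$\theta$ on $C$,
\[
 \sum_{\x\in\cG}F(\Gamma_\x^\dagger\mu_\x\Gamma_\x,\theta)
 =\sum_{\x\in\cG}\|\sqrt{\mu_\x}\,\Gamma_\x\sqrt\theta\|_1
 \le\sum_{\x\in\cG}\sqrt{\Tr\mu_\x}\sqrt{\Tr\theta\Gamma_\x^\dagger\Gamma_\x}
 \le2^{n(r+\eta)/2},
\]
by H\"older's inequality, Cauchy-Schwarz and \eqref{eq:alice}.

\emph{Step 3: restoring the source.}
By \eqref{eq:overlap}, Lemma~\ref{lem:sampling} applies with $Z=CW$. It yields a set
$\cI$ and a state $\zeta^{A_\cI CW}\le2^{o(n)}\chi^{A_\cI CW}$. Tracing out the sites
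outside $\cI$ in \eqref{eq:a} costs a factor $|R|^{n-|\cI|}=2^{o(n)}$. So Fact~3
turns \eqref{eq:a}--\eqref{eq:c} into
\begin{align*}
 S(R_\cI|X_\cI W)_\zeta&\ge n(S(B|X)-\eta)-o(n),\\
 S(X_\cI|W)_\zeta&\le n(b+3\eta)+o(n),\\
 S(X_\cI|C)_\zeta&\le n(r+\eta)+o(n).
\end{align*}

\emph{Step 4: reduction to one letter.}
Relabel $\cI$ as $\{1,\dots,k\}$, so that $k/n\to1$. Define
$\bar\zeta^{A\bar C\bar W}$ by choosing $i\in\cI$ uniformly and taking
\[
 A=A_i,\qquad \bar W=(i,W,X_{<i}),\qquad \bar C=(i,C,X'_{<i}).
\]
Like $\chi$, the state $\zeta$ is supported where $X_j=X_j'$ for all $j$, so it is
invariant under swapping $X_j$ with $X_j'$. The chain rule and strong subadditivity
give
\begin{align*}
 S(X|\bar W)_{\bar\zeta}&=\tfrac1kS(X_\cI|W)_\zeta\le b+3\eta+o(1),\\
 S(X|\bar C)_{\bar\zeta}&=\tfrac1kS(X_\cI|C)_\zeta\le r+\eta+o(1),\\
 S(R|X\bar W)_{\bar\zeta}&=\tfrac1k\textstyle\sum_iS(R_i|X_{\le i}W)_\zeta
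   \ge\tfrac1kS(R_\cI|X_\cI W)_\zeta\ge S(B|X)-\eta-o(1).
\end{align*}
None of these relations needs the sites to be independent. Since
$\bar\zeta^A\to\Omega^A$, we have $S(R|X)_{\bar\zeta}\to S(B|X)$, and hence
$I(R:\bar W|X)_{\bar\zeta}\le\eta+o(1)$.

For large $n$, Lemma~\ref{lem:round} therefore applies with parameter $2\eta$. It gives
an admissible isometry with $S(X|C')_\sigma\le r+\beta$ and
$S(X|\bar W)_\sigma\le b+\beta$, where $\beta=4\eta+f(2\eta)$. Thus
$(R_X+\beta,R_B+\beta)\in\cR$. As $\eta$ is arbitrary and $\cR$ is closed,
$(R_X,R_B)\in\cR$.
\end{proof}

\subsection{Achievable rates}

We keep track of the entanglement rate, for use in Sec.~\ref{sec:un}. Of the two
protocols below, the first is that of \cite[Theorem~8]{KW}, and the second follows
the helper protocols of \cite{HW}.

\begin{theorem}\label{thm:achieve}
For any source, consider the triples $(R_X,R_B,E)$ that satisfy, for some admissible
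isometry, both \eqref{eq:short} and
\begin{equation}\label{eq:ent}
 r+R_B+E\ge S(XB)+S(W|X)_\sigma .
\end{equation}
Every triple in their convex hull is achievable. If it has $E\ge0$, the codes can be
chosen with $K\le2^{nE}$ and $L=1$. For $E=0$ they are then unassisted.
\end{theorem}

\begin{proof}
Bob applies $V$ to each copy. By admissibility and Uhlmann's theorem, for each $x$ a
channel on $C$ recovers $\psi_x^{BR}$ from $V\ket{\psi_x}$. So it suffices to deliver
$X^n$ and $C^n$ to Debbie. Given $x$, the state of $CWR$ is pure and that of $WR$ is a
product. Together with $S(CW)=S(B)$, this gives
\begin{equation}\label{eq:ids}
 S(XC)=S(XB)+S(W|X),\qquad S(XC)+S(C|W)=S(B)+S(B|X)+S(X|W).
\end{equation}

In the first protocol, Alice sends $X^n$ at rate $S(X)$. Bob transfers $C^n$ by state
redistribution (Fact~4) for $\ket\sigma$, with $X$ as Debbie's side information.
Dephasing $X'^n$ commutes with this protocol, so it also works when Debbie's
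$X^n$ is classical. The rates are
\[
 R_X=S(X),\qquad 2R_B=S(C|X)+S(C|W),\qquad R_B+E=S(C|X).
\]
In the second protocol, Bob transfers $C^n$ with no side information at the receiver.
Debbie then uses $C^n$ to decode $X^n$ (Fact~5). The rates are
\[
 R_X=S(X|C),\qquad 2R_B=S(C)+S(C|W),\qquad R_B+E=S(C).
\]
By \eqref{eq:ids}, both triples meet \eqref{eq:ent} and the second inequality of
\eqref{eq:short} with equality. Time sharing gives such a triple for every
$r\in[S(X|C),S(X)]$. Each further qubit from Bob can distribute one ebit, which
accounts for all triples satisfying the inequalities. Time sharing again gives the
convex hull.

Now let $E\ge0$ and $\beta>0$. The codes just constructed start with at most $c'n$
ebits, for a constant $c'$, and have net consumption at most $n(E+\beta)$. Run $k$ of
them in sequence, feeding each the ebits returned by the previous one. Up to
$knE$ ebits are shared in advance. Bob supplies the remaining $c'n+kn\beta+O(k)$ by
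sending qubits. No message from Debbie is needed, and the $k$ errors add in trace
distance. Letting $n\to\infty$, then $k\to\infty$ and $\beta\to0$, makes both the
error and the extra rate vanish.
\end{proof}

\subsection{Rate region for all sources}

\begin{theorem}\label{thm:main}
For every finite-dimensional classical-quantum source, the entanglement-assisted rate
region is $\cR$, and the exponential strong converse holds. In particular, Bob's least
rate in this model is $\frac12(S(B)+S(B|X)-I_0)$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:converse} with Theorem~\ref{thm:achieve} for large $E$. The
set of achievable pairs is closed by definition.
\end{proof}

\begin{remark}
The assisted outer bound of \cite{KW} results from optimizing each line of
\eqref{eq:region} separately. In the true region one isometry must serve all three
lines: Bob gains by leaving information about $X$ in $W$, while Alice gains by having
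it in $C$. The region resembles the classical one of Berger and Yeung \cite{BY},
with admissibility in place of their distortion constraint.
\end{remark}

\section{Towards the unassisted rate region}
\label{sec:un}

\subsection{Rate region for split sources}

\begin{definition}
Letters $x$ and $x'$ are \emph{equivalent} if $\rho_x-\rho_{x'}\in\cN$. Let $J$ be the
equivalence class of $X$. The source is \emph{split} if $\rho_x\rho_{x'}=0$ whenever
$x$ and $x'$ are inequivalent.
\end{definition}

The classes can be computed by linear algebra. If the supports of $\rho_x$ and
$\rho_{x'}$ share a unit vector $\ket u$, the letters are equivalent, since
$\rho_x-\proj u$ and $\rho_{x'}-\proj u$ lie in $\cN$. So a generic source has one
class and is split. Commuting states have supports that either intersect or are
orthogonal, so commuting sources are split as well. The variable $J$ plays a role
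similar to that of the label of the irreducible components in \cite{KW-EA}.

\begin{theorem}\label{thm:split}
For a split source, the triple $(R_X,R_B,E)$ is achievable if and only if
\begin{equation}\label{eq:split}
\begin{split}
 R_X&\ge S(X|B),\\
 r+2R_B&\ge S(B)+S(XB)-S(J),\\
 r+R_B+E&\ge S(XB).
\end{split}
\end{equation}
The unassisted region is the section $E=0$. The exponential strong converse holds
both for the region of triples and for the unassisted region.
\end{theorem}

\begin{proof}
Let $Q_j$ project onto the span of the supports in class $j$. The isometry
$V=\sum_jQ_j\otimes\ket j^W$ is admissible, with $S(X|C)=S(X|B)$, $I(X:W)=S(J)$ and
$S(W|X)=0$. Theorem~\ref{thm:achieve} gives achievability.

For any admissible isometry, data processing gives $S(X|C)\ge S(X|B)$. By
Lemma~\ref{lem:linear}, $\cT(\rho_x)$ depends only on the class of $x$, so
$I(X:W)\le S(J)$. Hence every point of $\cR$ satisfies the first two inequalities, and
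Theorem~\ref{thm:converse} applies if either is violated.

For the third inequality, use the notation introduced before
Theorem~\ref{thm:converse}. The fidelity for the word $\x$ equals
$|\bra{\xi_\x}\Gamma_\x^\dagger\ket{\psi_\x}\ket{\Phi_L}\ket{v_\x}|$, for a unit vector
$\ket{v_\x}$ on the three environments. The marginal of
$\ket{\phi_\x}\ket{\Phi_L}\ket{v_\x}$ on $\hat B^nG$ has operator norm at most
$2^{-n(S(B|X)-\eta)}/L$. By \eqref{eq:typical}, Cauchy-Schwarz and \eqref{eq:alice},
\begin{align*}
 \overline F
 &\le2^{-cn}+\Bigl(\sum_{\x\in\cG}p(\x)
    \bigl\|\Gamma_\x^\dagger\ket{\phi_\x}\ket{\Phi_L}\ket{v_\x}\bigr\|^2\Bigr)^{1/2}\\
 &\le2^{-cn}+\Bigl(\frac{2^{-n(S(XB)-2\eta)}}{L}
    \sum_{\x\in\cG}\Tr\Gamma_\x^\dagger\Gamma_\x\Bigr)^{1/2}
 \le2^{-cn}+2^{-n(S(XB)-r-R_B-E-3\eta)/2},
\end{align*}
where we used $|C|=|C_B|K$. If the third inequality fails, this decays exponentially
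for small enough $\eta$.
\end{proof}

\begin{corollary}\label{cor:iff}
For any source and in either model, the rate region equals \eqref{eq:KW} if and only
if all letters are equivalent. In that case, which includes every generic source, the
exponential strong converse holds in both models.
\end{corollary}

\begin{proof}
With one class, $S(J)=0$, and the first two lines of \eqref{eq:split} are
\eqref{eq:KW}. Adding $r\ge S(X|B)$ to the second line gives the third for $E=0$.
So Theorem~\ref{thm:split} gives the unassisted statement. Its proof also shows that
$\cR$ is the region \eqref{eq:KW}, and Theorem~\ref{thm:main} gives the assisted one.

If $x$ and $x'$ are inequivalent, there is a Hermitian $H$ orthogonal to $\cN$ with
$\|H\|_\infty\le1$ and $\Tr H\rho_x\ne\Tr H\rho_{x'}$. The measurement
$\frac12(\1\pm H)$ is an admissible channel with $0<I(X:W)\le I(X:B)$. At $R_X=S(X)$ it
gives a triple with $R_B<\frac12(S(B)+S(B|X))$ and finite $E$. A trivial $W$ gives
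$R_B=\frac12(S(B)+S(B|X))$ and $E=-\frac12I(X:B)<0$. Mixing a small fraction of the
first triple into the second keeps $E\le0$. By Theorem~\ref{thm:achieve}, a pair
outside \eqref{eq:KW} is then achievable without entanglement.
\end{proof}

\subsection{Optimal compression rate for binary side information}

For the rest of this section Alice's rate is unrestricted, so Debbie knows $X^n$.

\begin{theorem}\label{thm:binary}
Let $X$ take the two values $0$ and $1$, and put $\lambda=\|P_0P_1\|_\infty$. With or
without entanglement, Bob's optimal rate is
\[
 \frac12\left(S(B)+S(B|X)
 -h\Bigl(\tfrac12+\tfrac12\sqrt{1-4p(0)p(1)(1-\lambda^2)}\Bigr)\right),
\]
and the fidelity decays exponentially at every smaller rate.
\end{theorem}

\begin{proof}
Choose unit vectors $\ket{u_x}$ in the support of $\rho_x$ with
$\langle u_0|u_1\rangle=\lambda$. An admissible channel has
$\cT(\rho_x)=\cT(\proj{u_x})$. By data processing,
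$I_0\le S\bigl(\sum_xp(x)\proj{u_x}\bigr)$, which is the binary entropy in the statement.

Let $T=P_0P_1/\lambda$, or $T=0$ if $\lambda=0$. It is a contraction. For $\ket u$ in
the support of $\rho_0$ and $\ket v$ in that of $\rho_1$, set
\[
 V\ket u=(\ket u\oplus0)^C\otimes\ket{u_0}^W,\qquad
 V\ket v=\bigl(T\ket v\oplus\sqrt{\1-T^\dagger T}\ket v\bigr)^C\otimes\ket{u_1}^W .
\]
All inner products are preserved, so this defines an isometry on $B$. It is admissible,
attains the bound on $I_0$, and has $S(W|X)=0$. Since $I_0\le I(X:B)$, the stated rate
is at least $S(B|X)$, and \eqref{eq:ent} holds with $E=0$. Now apply
Theorems~\ref{thm:achieve} and~\ref{thm:main}.
\end{proof}

\subsection{Sources that need entanglement}

Fix $d\ge2$ and $0<q<1$, and let $B=\mathbb C^d\otimes\mathbb C^2$. Let $\ket y$ be
the standard basis of $\mathbb C^d$ and $\ket{\hat a}$ its Fourier basis. Consider the
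source with $d$ letters $y$ and $d^2$ letters $(a,b)$, given by
\begin{equation}\label{eq:source}
\begin{aligned}
 p(y)&=\frac{1-q}d, & \rho_y&=\proj y\otimes\frac\12,\\
 p(a,b)&=\frac q{d^2}, &
 \rho_{ab}&=\frac12\bigl(\proj{\hat a}\otimes\proj0+\proj{\hat b}\otimes\proj1\bigr).
\end{aligned}
\end{equation}
Each of the two families averages to the maximally mixed state. Thus $S(B)=1+\log d$
and $S(B|X)=1$. For $E\ge0$, let $R_B^*(E)$ be the infimum of Bob's rates over
sequences of codes with $K\le2^{nE}$ and $\overline F\to1$.

\begin{theorem}\label{thm:example}
For the source \eqref{eq:source} and every $E\ge0$,
\[
 R_B^*(E)=1+\max\left\{\frac q2\log d,\ \frac{q\log d-(1-q)E}{1+q}\right\}.
\]
Bob's optimal rate is $1+\frac q2\log d$ with free entanglement, and
$1+\frac q{1+q}\log d$ without it.
\end{theorem}

\begin{proof}
\emph{Achievability.}
A trivial $W$ gives $(R_B,E)=(1+\frac12\log d,\,-\frac12\log d)$ in
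Theorem~\ref{thm:achieve}. Measuring the standard basis of $\mathbb C^d$ is also
admissible, because $P_x(\proj y\otimes\1)P_x$ is a multiple of $P_x$ for all $x$ and
$y$. It has $I(X:W)=(1-q)\log d$ and $S(W|X)=q\log d$, and gives
$(R_B,E)=(1+\frac q2\log d,\,\frac q2\log d)$. The second expression in the maximum
describes the line through these two points, so Theorem~\ref{thm:achieve} applies.

\emph{Converse.}
Take codes of rate at most $R_B$ with $\overline F\to1$, and let $\ket\xi^{A^nCW}$ be
as before. The decoupling condition \cite[Lemma~1]{KW} says that $\overline F\to1$
implies $I(R^n:W|X^n)_\xi=o(n)$. Put
\[
 t=\tfrac1nI(X^n:W),\qquad s=\tfrac1nS(W|X^n),
\]
so that $S(W)=n(t+s)$. Then $S(C|X^n)=S(R^nW|X^n)=n(1+s)-o(n)$. We have
$\log|C|\ge S(C)\ge S(C|X^n)$. Since $D_0$ is independent of $A^n$, we also have
$2nR_B\ge I(A^n:C)=nS(B)+S(C)-S(W)$. Therefore
\begin{equation}\label{eq:st}
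 R_B-1+E\ge s-o(1),\qquad 2(R_B-1)\ge\log d-t-o(1).
\end{equation}

It remains to bound $t$. Let $\tilde X$ equal $X$ on the letters $y$, and an erasure
symbol on the letters $(a,b)$. We first show that
\begin{equation}\label{eq:hidden}
 I(X^n:W|\tilde X^n)=o(n).
\end{equation}
The support of $\rho_{ab'}$ meets those of $\rho_{ab}$ and $\rho_{a'b'}$. So all letters
$(a,b)$ are equivalent, and every admissible channel has $I(X:W|\tilde X)=0$. Choose
$i\in\{1,\dots,n\}$ uniformly, and put $A=A_i$ and
$\bar W=(i,W,X_{<i},\tilde X_{>i})$. The marginal on $A$ is $\Omega^A$. Independence of
the sites and the chain rule give
\begin{align*}
 I(R:\bar W|X)&\le\frac1n\sum_iI(R_i:W|X^nR_{<i})=\frac1nI(R^n:W|X^n)\longrightarrow0,\\
 I(X:\bar W|\tilde X)&=\frac1n\sum_iI(X_i:W|\tilde X^nX_{<i})
   =\frac1nI(X^n:W|\tilde X^n).
\end{align*}
By the first line and Lemma~\ref{lem:round}, the state of $A\bar W$ is within $o(1)$ of
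one produced by an admissible channel. By Fact~1 the second line tends to zero, which
is \eqref{eq:hidden}.

Now consider the state $\frac1d\sum_y\proj y^Y\otimes\rho_y^B$. Erasing $Y$ with
probability $q$ produces exactly the state of $\tilde XB$. Apply Bob's channel
$B^n\to W$ to $n$ copies of it, with independent erasures. Then
\begin{align*}
 I(\tilde X^n:W)&=\sum_iI(\tilde X_i:W\tilde X_{<i})
   =(1-q)\sum_iI(Y_i:W\tilde X_{<i})\\
 &\le(1-q)\sum_iI(Y_i:WY_{<i})=(1-q)\,I(Y^n:W).
\end{align*}
As $Y^n$ is classical, $I(Y^n:W)\le\min\{n\log d,S(W)\}$. Together with
\eqref{eq:hidden}, this yields
\[
 t\le(1-q)\log d+o(1),\qquad qt\le(1-q)s+o(1).
\]
The first bound and \eqref{eq:st} give $R_B-1\ge\frac q2\log d$, with no restriction on
$K$. The second bound and \eqref{eq:st} give
\[
 q\bigl(\log d-2(R_B-1)\bigr)\le(1-q)(R_B-1+E),
\]
which rearranges to the second expression in the maximum.
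\end{proof}

For $d=2$ and $q=\frac12$ the source has six letters and lives on two qubits. The
generic formula would give Bob the rate $\frac32$. His optimal rate is $\frac43$
without entanglement and $\frac54$ with it. As $d\to\infty$ and then $q\to0$, the
ratio of the unassisted to the assisted rate tends to $2$.

\section{Discussion and Open Problems}
\label{sec:discussion}

The entanglement-assisted region is now determined for every classical-quantum
source, and its boundary is a sharp threshold for the fidelity. For generic sources,
tolerating any fixed error below one does not lower the price of ignorance, with or
without entanglement. Of the questions in \cite{KW}, we have answered those on the
assisted region, on $\widetilde I_0$, and on the need for entanglement.

We have not determined the unassisted region of a general source. The obstacle is the
term $S(W|X)$ in \eqref{eq:ent}, which our reduction to one letter does not control.
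The trade-off in Theorem~\ref{thm:example} is proved only for vanishing error. We also
do not know whether entanglement can save Bob more than a factor of two.

Finally, we give no dimension bound on $C$ and $W$, and no algorithm for evaluating
$\cR$ in general. For the related information bottleneck, the optimum need not be
attained in any finite dimension \cite{Wolff}. The best exponent $\gamma$ in
Theorem~\ref{thm:converse} remains to be found.

\appendix

\section{Standard definitions and facts}
\label{app:facts}

\noindent\textbf{Fact 1} (Alicki-Fannes, in the form of \cite{Winter16}).
If $\frac12\|\rho^{YZ}-\sigma^{YZ}\|_1\le\epsilon\le1$, then
\[
 |S(Y|Z)_\rho-S(Y|Z)_\sigma|
 \le2\epsilon\log|Y|+(1+\epsilon)h\bigl(\tfrac\epsilon{1+\epsilon}\bigr).
\]

\medskip\noindent\textbf{Fact 2} (Duality \cite{KRS}).
For $\mu^{XW}\ge0$, let
$H_{\max}(X|W)_\mu=\max_\theta\log F(\mu^{XW},\1\otimes\theta^W)^2$, where $\theta$
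ranges over states. If $\mu=\sum_x\proj x\otimes\mu_x$, this fidelity is
$\sum_xF(\mu_x,\theta)$. For a nonzero vector $\ket\nu^{XWZ}$,
\[
 H_{\max}(X|W)_\nu=\log\min\{\Tr\tau^Z:\nu^{XZ}\le\1^X\otimes\tau^Z\}.
\]
Both sides shift equally under rescaling, so $\nu$ need not be normalized.

\medskip\noindent\textbf{Fact 3.}
Let $\zeta$ be a state and $a>0$.
\begin{itemize}
\item If $\zeta^{YZ}\le a\,\1\otimes\tau^Z$ with $\Tr\tau\le1$, then
$S(Y|Z)_\zeta\ge-\log a$.
\item If $\mu^{X_1X_2W}\ge0$ is classical on $X_1X_2$ and
$\zeta^{X_1W}\le a\mu^{X_1W}$, then
$S(X_1|W)_\zeta\le H_{\max}(X_1X_2|W)_\mu+\log a$.
\end{itemize}
Both follow from $H_{\min}\le S\le H_{\max}$ for states \cite{TCR}. For the second,
note also that $\Tr\sqrt{\,\cdot\,}$ is monotone and subadditive on positive operators.
Hence $H_{\max}$ is monotone in $\mu$ and does not increase when $X_2$ is discarded.

\medskip\noindent\textbf{Fact 4} (State redistribution \cite{YD}).
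Let a sender hold $CW$ and a receiver hold $D$, in many copies of a pure state shared
with a reference. Then $C$ can be transferred with vanishing error on the global
state, at qubit rate $Q$ and net ebit rate $E$ given by $2Q=S(C|D)+S(C|W)$ and
$Q+E=S(C|D)$. The number of initial ebits is at most linear in the number of copies.

\medskip\noindent\textbf{Fact 5} (Compression with quantum side information \cite{DW}).
For many copies of a classical-quantum state $\sigma^{XC}$, a classical message of any
rate above $S(X|C)$ lets the holder of $C^n$ find $X^n$ with vanishing error
probability. By the gentle measurement lemma, the average disturbance to $C^n$ and its
purification vanishes too.

\medskip\noindent\textbf{Fact 6} (Hoeffding \cite{Hoeffding}).
The mean of $m$ independent $[0,1]$-valued variables differs from its expectation by
more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$. The same bound holds
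for $m$ draws without replacement from a fixed list of numbers in $[0,1]$.

\section{Proof of Lemma \ref{lem:sampling} (restoring the source)}
\label{app:sampling}

Fix an informationally complete POVM on $A$ with $\ell$ outcomes, and let $\pi$ be its
outcome distribution in the state $\Omega^A$. Distances between distributions are in
the maximum norm. Choose $g=g_n\to0$ with $ng\to\infty$ and
$|\langle\xi|\chi\rangle|\ge e^{-ng}$. Set
\[
 m=\lceil n\sqrt g\,\rceil,\qquad \epsilon=g^{1/8},\qquad
 \kappa=2\ell e^{-2m\epsilon^2}.
\]
Then $m=o(n)$ and $\epsilon\to0$. Since $m\epsilon^2\ge ng^{3/4}$, also
$\kappa e^{2ng}\to0$.

For a set $\cS$ of $m$ sites, measure each site in $\cS$ with the POVM. Let $M_\cS$ be
the effect on $A_\cS$ of the event that the empirical distribution is within
$\epsilon$ of $\pi$. By Fact~6, $\bra\xi(\1-M_\cS)\ket\xi\le\kappa$. With
$w_\cS=\bra\chi M_\cS\ket\chi$,
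\[
 e^{-ng}\le|\bra\xi M_\cS\ket\chi|+|\bra\xi(\1-M_\cS)\ket\chi|
 \le\sqrt{w_\cS}+\sqrt\kappa .
\]
So for large $n$, every $\cS$ has $w_\cS\ge\frac14e^{-2ng}$.

Measuring all $n$ sites of $\chi$ defines a measure of total mass at most one on
outcome strings. Call a string \emph{bad} for $\cS$ if its empirical distributions on
$\cS$ and on all $n$ sites differ by more than $\epsilon$. By Fact~6, each fixed string
is bad for at most a fraction $\kappa$ of the sets $\cS$. Hence there is a set $\cS$
whose bad strings have mass at most $\kappa$. Let $\cI$ be its complement, and define
the state
\[
 \zeta^{A_\cI Z}=\frac1{w_\cS}\Tr_{A_\cS}(M_\cS\,\chi)\le4e^{2ng}\,\chi^{A_\cI Z}.
\]
The inequality uses $0\le M_\cS\le\1$, and is the first claim.

Measuring the sites of $\zeta$ gives the same measure on strings, conditioned on the
event of $M_\cS$ and restricted to $\cI$. After this conditioning, bad strings have
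probability at most $\kappa/w_\cS\to0$. For all other strings in the event, the
empirical distribution on $\cI$ is within $2\epsilon+m/n$ of $\pi$. Its expectation
therefore tends to $\pi$. This expectation is the outcome distribution of the POVM in
the state $|\cI|^{-1}\sum_{i\in\cI}\zeta^{A_i}$. The POVM is informationally complete,
so that state tends to $\Omega^A$. \qed

\begin{thebibliography}{99}
\bibitem{SW} D. Slepian and J. K. Wolf, Noiseless coding of correlated information
sources, IEEE Trans. Inf. Theory \textbf{19}, 471 (1973).
\bibitem{thesis} A. Winter, \emph{Coding Theorems of Quantum Information Theory},
PhD thesis (1999), arXiv:quant-ph/9907077.
\bibitem{DW} I. Devetak and A. Winter, Classical data compression with quantum side
information, Phys. Rev. A \textbf{68}, 042301 (2003).
\bibitem{KW} Z. B. Khanian and A. Winter, Distributed compression of correlated
classical-quantum sources or: the price of ignorance, arXiv:1811.09177. Statement
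numbers refer to the version dated 22 November 2018.
\bibitem{WNH} E. Wakakuwa, Y. Nakata and M.-H. Hsieh, One-shot hybrid state
redistribution, arXiv:2006.12059.
\bibitem{KW-RD} Z. B. Khanian and A. Winter, A rate-distortion perspective on quantum
state redistribution, arXiv:2112.11952.
\bibitem{HW} M.-H. Hsieh and S. Watanabe, Channel simulation and coded source
compression, arXiv:1511.06071.
\bibitem{DHW} N. Datta, C. Hirche and A. Winter, Convexity and operational
interpretation of the quantum information bottleneck function, arXiv:1810.03644.
\bibitem{BCT} M. Berta, M. Christandl and D. Touchette, Smooth entropy bounds on
one-shot quantum state redistribution, IEEE Trans. Inf. Theory \textbf{62}, 1425 (2016).
\bibitem{LWD} F. Leditzky, M. M. Wilde and N. Datta, Strong converse theorems using
R\'enyi entropies, J. Math. Phys. \textbf{57}, 082202 (2016).
\bibitem{K1} K. Kuroiwa, Exponential strong converse for blind quantum data
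compression, arXiv:2609.38328.
\bibitem{K2} K. Kuroiwa, Strong converse for visible ensemble-source quantum state
redistribution, arXiv:2612.07895.
\bibitem{TW} H. Tyagi and S. Watanabe, Strong converse using change of measure
arguments, IEEE Trans. Inf. Theory \textbf{66}, 689 (2020).
\bibitem{Raz} R. Raz, A parallel repetition theorem, SIAM J. Comput. \textbf{27},
763 (1998).
\bibitem{BF} N. J. Bouman and S. Fehr, Sampling in a quantum population, and
applications, Proc. CRYPTO 2010.
\bibitem{BT} S. Beigi and M. Tomamichel, Strong converses for quantum channel
capacities from blowing-up lemmata, arXiv:2609.11771.
\bibitem{Kavruk} A. S. Kavruk, Nuclearity related properties in operator systems,
arXiv:1107.2133.
\bibitem{BY} T. Berger and R. W. Yeung, Multiterminal source encoding with one
distortion criterion, IEEE Trans. Inf. Theory \textbf{35}, 228 (1989).
\bibitem{KW-EA} Z. B. Khanian and A. Winter, Entanglement-assisted quantum data
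compression, arXiv:1901.06346.
\bibitem{Wolff} L. H. Wolff, M. Christandl, B. Durhuus, C. Hirche and A. Winter,
Incompressible quantum information, arXiv:2611.28361.
\bibitem{Winter16} A. Winter, Tight uniform continuity bounds for quantum entropies,
Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{KRS} R. K\"onig, R. Renner and C. Schaffner, The operational meaning of min-
and max-entropy, IEEE Trans. Inf. Theory \textbf{55}, 4337 (2009).
\bibitem{TCR} M. Tomamichel, R. Colbeck and R. Renner, A fully quantum asymptotic
equipartition property, IEEE Trans. Inf. Theory \textbf{55}, 5840 (2009).
\bibitem{YD} J. Yard and I. Devetak, Optimal quantum source coding with quantum side
information at the encoder and decoder, IEEE Trans. Inf. Theory \textbf{55}, 5339
(2009), arXiv:0706.2907.
\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random
variables, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).
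\end{thebibliography}

\end{document}
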